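# A Short Proof That Delayed Q-Learning Is PAC

Claude

*Autonomous unpublished manuscript*

## Abstract

Strehl, Li, Wiewiora, Langford and Littman (2006) showed that, in a discounted Markov Decision Process with $S$ states and $A$ actions, Delayed Q-learning is $\epsilon$-optimal on all but $\tilde O(SA/(\epsilon^4(1-\gamma)^8))$ timesteps with high probability. We give a short, self-contained proof for the same algorithm and the same parameters. A telescoping sum and a one-step recursion replace the known-state set, the auxiliary MDP and the truncated horizon of earlier proofs. The argument also gives the smaller bound $\tilde O(SA/(\epsilon^3(1-\gamma)^6))$.

## 1. Introduction

A reinforcement-learning agent in an unknown environment must sometimes act poorly in order to learn. An algorithm is called *PAC-MDP* if, with high probability, it does so on only polynomially many timesteps. Delayed Q-learning (Strehl et al., 2006) was the first model-free algorithm shown to have this property.

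The original proof and its modular version (Strehl et al., 2009) follow a plan inherited from model-based learning. At each timestep they declare some state-action pairs known and build an auxiliary MDP around those pairs. They then compare the learner with a frozen greedy policy over a finite horizon. Finally, they count the timesteps at which an update, or an escape from the known pairs, is likely.

Our proof stays on the learner's actual trajectory and rests on two observations. First, the Bellman error at a visit to a pair is, up to a small tolerance, at most the decrease in that pair's estimate over a fixed number of visits. These decreases telescope, so the total excess error is bounded. Second, the amount by which the learner overestimates its own return obeys a one-step recursion driven by that error. Summing the recursion proves the theorem.

## 2. Definitions and Notation

The MDP has $S$ states, $A$ actions, transition probabilities $T(s'|s,a)$, random rewards in $[0,1]$ with means $R(s,a)$, and discount factor $\gamma\in[0,1)$. Write $H:=1/(1-\gamma)$, so that $1+\gamma H=H$, and write $[x]_+:=\max(x,0)$. The *backup* of a function $v$ on states is

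$$Bv(s,a):=R(s,a)+\gamma\sum_{s'}T(s'|s,a)\,v(s').$$

Inequalities between functions are pointwise, and $v\le v'$ implies $Bv\le Bv'$. The optimal value functions take values in $[0,H]$ and satisfy $Q^*=BV^*$ and $V^*(s)=\max_aQ^*(s,a)$.

We use two inequalities from probability.

* **Hoeffding (1963).** The average of $m$ i.i.d. variables in $[0,H]$ exceeds its mean by more than $x>0$ with probability at most $\exp(-2mx^2/H^2)$. The same bound holds for falling short of the mean.
* **Ville (1939).** A nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$.

## 3. Learning Efficiently

The learner follows one infinite trajectory from an arbitrary initial state. At time $t=1,2,\ldots$ it is in state $s_t$, takes action $a_t$, receives reward $r_t$ and moves to $s_{t+1}$. Let $E_t$ denote expectation given the history up to and including $s_t$. The value of the learner's non-stationary policy $\mathcal A_t$ at time $t$ is

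$$W_t:=V^{\mathcal A_t}(s_t)=E_t\Big[\sum_{k\ge0}\gamma^kr_{t+k}\Big]=E_t[r_t+\gamma W_{t+1}].\tag{1}$$

Call timestep $t$ a *mistake* if $W_t<V^*(s_t)-\epsilon$. The number of mistakes is the *sample complexity of exploration* (Kakade, 2003), and we seek a bound on it that fails with probability at most $\delta$. We assume $0<\delta<1$ and $0<\epsilon<H$, since larger values leave nothing to prove.

## 4. Delayed Q-learning

This section restates Algorithm 1 of Strehl et al. (2006). Its parameters are a bonus $\epsilon_1>0$ and a positive integer $m$. Let $Q_t$ be its table of estimates just before the $t$th action, and let $V_t(s):=\max_aQ_t(s,a)$. Actions are greedy, with ties broken deterministically, so $Q_t(s_t,a_t)=V_t(s_t)$. A *visit* to $(s,a)$ is a time $t$ with $(s_t,a_t)=(s,a)$.

### 4.1. Initialization

Every estimate starts at $H$. Every pair has a `LEARN` flag, which starts on. For convenience we put $V_0:=V_1\equiv H$.

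### 4.2. The Update Rule

While a pair's flag is on, its visits are grouped into *batches* of $m$ consecutive visits. A batch *opens* at its first visit and *closes* at its $m$th, if that visit occurs. When a batch of $(s,a)$ closes at time $c$, the algorithm forms

$$U:=\frac1m\sum_{t\text{ in the batch}}\big(r_t+\gamma V_t(s_{t+1})\big).$$

If $Q_c(s,a)-U\ge2\epsilon_1$, it makes the *successful update* $Q_{c+1}(s,a):=U+\epsilon_1$. Estimates change in no other way. Whether or not the update succeeds,

$$Q_{c+1}(s,a)\le U+2\epsilon_1.\tag{2}$$

### 4.3. The `LEARN` Flags

Call a time interval *quiet* if it contains no successful update of any pair. Fix a pair, let $c_j$ be the closing time of its $j$th batch, and put $c_0:=0$.

* At time $c_j$, the flag is turned off if and only if $(c_{j-1},c_j]$ is quiet.
* A visit that finds the flag off is *skipped*: it belongs to no batch. If batch $j$ is the latest one, a skipped visit at time $w$ turns the flag on for the next visit if and only if $(c_j,w]$ is not quiet.

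The original pseudocode implements these tests by comparing the timestamps $t(s,a)$ and $t^*$.

## 5. Analysis

We keep the parameters of Strehl et al. (2006), rounding $m$ up to an integer:

$$\epsilon_1:=\frac{\epsilon}{9H},\qquad \kappa:=\frac H{\epsilon_1},\qquad m:=\left\lceil\frac{H^2}{2\epsilon_1^2}\ln\frac{3SA(1+SA\kappa)}{\delta}\right\rceil.\tag{3}$$

As usual, logarithms inside $O(\cdot)$ are read as being at least $1$.

**Theorem 1** *In any MDP, with probability at least $1-\delta$, the number of mistakes made by Delayed Q-learning is at most*

$$mSA\kappa=O\left(\frac{SA}{\epsilon^3(1-\gamma)^6}\ln\frac{SA}{\delta\epsilon(1-\gamma)^2}\right).$$

This implies Theorem 1 of Strehl et al. (2006), whose bound is

$$O\left(\frac{SA}{\epsilon^4(1-\gamma)^8}\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\,\ln\frac{SA}{\delta\epsilon(1-\gamma)}\right).$$

Indeed, their additional factor $H^2/\epsilon\ge H\ge1+\ln H$ covers the extra $H$ inside our logarithm.

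### 5.1. Batches and Bellman Errors

We begin with two counts. A successful update lowers an estimate by at least $\epsilon_1$ and leaves it positive. Hence $Q_t$ and $V_t$ are non-increasing in $t$ and stay in $[0,H]$, and there are at most $SA\kappa$ successful updates.

Next, if batch $j+1$ of a pair opens at time $u_{j+1}$, where $j\ge1$, then the flag rules show that $(c_{j-1},u_{j+1})$ is not quiet. Any time lies in at most two of these intervals. Each pair therefore opens at most $1+2SA\kappa$ batches.[^1]

[^1]: Strehl et al. (2006) count $1+SA\kappa$ attempted updates per pair. Under their pseudocode, one successful update can prompt two batches, so we allow a factor of two. Their value of $m$ still suffices.

The first lemma is deterministic. It says that every pair takes account of the current values within $2m$ visits.

**Lemma 1** *Let $t_1<t_2<\cdots$ be the visits to a pair, and let $i\ge1$. If $t_{i+2m}$ exists, then some batch of the pair closes before $t_{i+2m}$ and has an opening time $u$ with $V_u\le V_{t_i}$.*

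**Proof:** If a batch opens at one of $t_i,\ldots,t_{i+m}$, then it closes by $t_{i+2m-1}$, and $V_u\le V_{t_i}$ by monotonicity.

Suppose none does. A batch opened before $t_i$ contains at most the first $m-1$ of these visits, so $w:=t_{i+m-1}$ and $t_{i+m}$ are both skipped. Let batch $j$, opened at time $u$, be the last batch before $w$. The flag was turned off at $c_j$ and was not turned on at $w$, so $(c_{j-1},w]$ is quiet. This interval contains $u$, and thus $V_u=V_w\le V_{t_i}$. □

The second lemma says that all batches are likely to be accurate.

**Lemma 2** *With probability at least $1-3\delta/4$, both of the following hold.*

*(a) $V_t\ge V^*$ for all $t$.*

*(b) If a batch of $(s,a)$ opens at $u$ and closes at $c$, then $Q_{c+1}(s,a)\le BV_u(s,a)+4\epsilon_1$.*

**Proof:** Whether a visit belongs to a batch is decided before its outcome is seen. So, when a batch of $(s,a)$ opens, we may draw $m$ independent reward and next-state outcomes $(\rho_k,\sigma_k)$ for $(s,a)$ in advance and reveal one per visit. This leaves the law of the trajectory unchanged. Put

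$$\hat Bv:=\frac1m\sum_{k=1}^m\big(\rho_k+\gamma v(\sigma_k)\big),\qquad p:=\frac{\delta}{3SA(1+SA\kappa)}.$$

Given the history at the opening time $u$, both $V^*$ and $V_u$ are fixed functions, and for either one the summands are i.i.d. in $[0,H]$. By Hoeffding's inequality and (3), the inequalities

$$\hat BV^*\ge Q^*(s,a)-\epsilon_1\qquad\text{and}\qquad\hat BV_u\le BV_u(s,a)+2\epsilon_1\tag{4}$$

fail with probabilities at most $p$ and $p^4$, respectively. A union bound over pairs and batch numbers gives a total failure probability of at most

$$SA(1+2SA\kappa)(p+p^4)\le\tfrac23\delta\,(1+p^3)\le\tfrac34\delta.$$

Assume that (4) holds for every batch. Monotonicity gives $U\le\hat BV_u$, so (b) follows from (2). For (a), we show by induction that $Q_t\ge Q^*$. This is true initially. If it is true up to the time of a successful update of $(s,a)$, then the new estimate is $U+\epsilon_1\ge\hat BV^*+\epsilon_1\ge Q^*(s,a)$. □

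Now define

$$X_t:=V_{t-1}(s_t),\qquad d_t:=\big[X_t-BV_t(s_t,a_t)-4\epsilon_1\big]_+.$$

Thus $d_t$ is the Bellman error at time $t$ in excess of $4\epsilon_1$. We use the index $t-1$ in $X_t$ so that $BV_t(s_t,a_t)=E_t[r_t+\gamma X_{t+1}]$ holds exactly, even when an update occurs at time $t$. Consequently,

$$X_t\le d_t+4\epsilon_1+E_t[r_t+\gamma X_{t+1}].\tag{5}$$

**Lemma 3** *If statement (b) of Lemma 2 holds, then $\sum_{t\ge1}d_t\le(2m+1)SAH$.*

**Proof:** Fix $(s,a)$, with visits $t_1<t_2<\cdots$, and put $q_i:=Q_{t_i}(s,a)=V_{t_i}(s)$. Set $q_0:=H$, and set $q_i:=0$ if there is no $i$th visit. The sequence $(q_i)$ is non-increasing. For each visit $t_i$,

$$X_{t_i}\le q_{i-1}\qquad\text{and}\qquad q_{i+2m}\le BV_{t_i}(s,a)+4\epsilon_1.$$

The first inequality is monotonicity of $V_t(s)$. The second is trivial if $t_{i+2m}$ does not exist, and otherwise follows by applying (b) to the batch given by Lemma 1. Hence

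$$d_{t_i}\le q_{i-1}-q_{i+2m}.$$

The sum over $i$ telescopes to at most $q_0+\cdots+q_{2m}\le(2m+1)H$. Adding over the $SA$ pairs proves the lemma. □

### 5.2. Proof of the Main Result

**Proof of Theorem 1:** Let

$$f_t:=[X_t-W_t-4\epsilon_1H]_+\in[0,H],\qquad F_n:=\sum_{t=1}^nf_t.$$

Subtracting (1) from (5) and using $H=1+\gamma H$ gives

$$X_t-W_t-4\epsilon_1H\le d_t+\gamma E_t[X_{t+1}-W_{t+1}-4\epsilon_1H].$$

Since $d_t$ and $f_{t+1}$ are nonnegative, it follows that

$$f_t\le d_t+\gamma E_tf_{t+1}.\tag{6}$$

This recursion holds almost surely, without any conditioning on the event of Lemma 2.

To sum it, we compare $E_tf_{t+1}$ with $f_{t+1}$. Let $\beta:=(1+\gamma)/2=1-1/(2H)$, and note that $\gamma\le\beta^2$. For $0\le x\le1/H$ we have $e^{-x}\le1-x+x^2/2\le1-\beta x$. Taking $x=f_{t+1}/H^2$ yields $E_te^{-x}\le1-\beta E_tx\le e^{-\beta E_tx}$. Therefore

$$Z_n:=\exp\Big(H^{-2}\sum_{t=1}^n\big(\beta E_tf_{t+1}-f_{t+1}\big)\Big)$$

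is a nonnegative supermartingale with $Z_0=1$. Put $L:=\ln(4/\delta)>1$. By Ville's inequality, with probability at least $1-\delta/4$, for all $n$,

$$\beta\sum_{t=1}^nE_tf_{t+1}\le\sum_{t=1}^nf_{t+1}+H^2L\le F_n+2H^2L.\tag{7}$$

With probability at least $1-\delta$, both (7) and the conclusions of Lemma 2 hold. On that event, sum (6) over $t\le n$ and apply Lemma 3, $\gamma\le\beta^2$ and (7):

$$F_n\le(2m+1)SAH+\beta F_n+2H^2L.$$

Since $\epsilon_1<1/9$, (3) gives $m\ge40H^2L$, and so $1+2HL\le m/2$. Solving for $F_n$, we obtain, for every $n$,

$$F_n\le2H^2\big((2m+1)SA+2HL\big)\le5mSAH^2.$$

By Lemma 2(a), $X_t\ge V^*(s_t)$. Every mistake therefore has $f_t>\epsilon-4\epsilon_1H=5\epsilon/9$, and the number of mistakes is at most $9mSAH^2/\epsilon=mSA\kappa$. □

The saving over the original bound comes from Lemma 3. The original analysis counts up to $2mSA\kappa$ visits with a large Bellman error and charges each one the worst-case loss $H$. Here each visit is charged only its excess error, and the total is smaller by a factor of about $\kappa$.

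For $R_{\max}$, Kakade (2003) proved the bound $\tilde O(S^2A/(\epsilon^3(1-\gamma)^6))$, stated here for unnormalized values. Strehl et al. (2006) removed a factor of $S$ at the price of a worse dependence on $\epsilon$ and $\gamma$. Theorem 1 shows that their algorithm does not pay that price. The exponent of $1/\epsilon$ cannot be lowered further: Dong et al. (2020) give MDPs of constant size on which Delayed Q-learning makes $\Omega(\epsilon^{-3}/\ln(1/\delta))$ mistakes when $\ln(1/\delta)<\epsilon^{-2}$.

## 6. Related Work

The closest work is the original analysis (Strehl et al., 2006), from which we keep and reprove several ideas. The count of successful updates is theirs. Our Lemma 2 condenses the concentration and optimism arguments of their Lemmas 1 and 2. The window of $2m$ visits appears in their Lemma 4, where it serves to count escapes from the known set. Our Lemma 3 and Section 5.2 replace that count and everything after it.

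Strehl et al. (2009) package the known-state argument as a general PAC-MDP theorem, which gives the simplest earlier proof that we know of. That theorem is itself proved with the auxiliary MDP, the truncated horizon and the escape probabilities, and it gives the original bound. The same framework is used for variants of the algorithm by Oh and Iyengar (2018) and by Zehfroosh and Tanner (2020).

The tools of Section 5.2 have precedents in work on other algorithms. He et al. (2021) bound discounted regret by expanding the gap between estimated and achieved value for one step, summing over time, and absorbing the shifted sum. Their bound grows with the length of the run. Clipping small Bellman errors is due to Simchowitz and Jamieson (2019). Zhang et al. (2021) use clipped errors to bound sample complexity, by unrolling a stationary policy over a finite horizon and controlling how often it changes. We clip the value gap itself, which preserves the one-step recursion and makes unrolling unnecessary.

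The sum $\sum_tf_t$ is an optimistic counterpart of the total cost of exploration of Pazis and Parr (2016). Inequality (7) is a standard comparison between a sum and its conditional means (see Freedman, 1973). Drawing outcomes in advance is a familiar device in bandit theory (Lattimore & Szepesvári, 2020).

Other model-free algorithms achieve a quadratic dependence on $1/\epsilon$, with considerably longer analyses (Dong et al., 2020; Zhang et al., 2021). Our improvement concerns Delayed Q-learning only.

## 7. Conclusion

The PAC guarantee for Delayed Q-learning follows from concentration within batches, a telescoping sum and a one-step recursion. This route also removes a factor of $1/(\epsilon(1-\gamma)^2)$ and two logarithms from the bound. Section 5.2 uses only bounded optimistic estimates and a bound on their total excess Bellman error, so it may shorten other PAC-MDP analyses as well.
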